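# Choosing the Order for an Embedding from Distance Ranges: An Efficient Approximation Scheme on the Line and the Circle

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fitting one coordinate per object to distance ranges is a convex problem once all pairs are ordered. We optimize over the orders that are not given. Assume that a range is known for every pair, and fix an integer $p\ge1$. We give a deterministic algorithm that embeds the objects in a line or a given circle so that the sum of $p$-th powers of the range violations is at most $(1+\epsilon)\mathrm{OPT}+\epsilon\Omega$. Here $\Omega$ is the sum of $p$-th powers of the half-widths. On the line, any partial order may be prescribed through signed differences. The running time is $2^{\mathrm{poly}(1/\epsilon)}$ times a fixed polynomial. For exact distances $\Omega=0$, so least-squares unidimensional scaling has a polynomial-time approximation scheme, which answers a question of Dhamdhere (2004). The result does not extend to any fixed Euclidean dimension $k\ge4$. There, no approximation scheme exists for $p\ge3$ unless P = NP. For $p=2$, the exponent of any scheme must depend on $\epsilon$, assuming the randomized Gap Exponential Time Hypothesis.**

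***Index Terms*—Data Embedding, Distance Ranges, Multidimensional Scaling, Approximation Schemes**

## I. Introduction

An embedding method assigns coordinates to objects so that the resulting distances match given dissimilarities. The MoDE method of Freris, Vlachos and Ajalloeian [1] does this when only a lower and an upper bound on each dissimilarity are known. It keeps the norm of each object and computes one angle per object.

The data describe an angular difference only up to sign. MoDE takes the signs from a score order, which makes the fit convex, and it draws random scores when none are available. Its convergence theorem therefore concerns the best embedding *for the order supplied*. We ask whether one can compete with the best embedding over all choices of the missing signs.

For exact data and no prescribed order, this is least-squares unidimensional scaling, a classical problem with a circular counterpart [2], [3]. It is NP-hard [4]. Dhamdhere [5] gave an $O(\log n)$-approximation and asked for a polynomial-time approximation scheme (PTAS). Anderson, Bakshi and Hopkins [6] restate the question. In every fixed dimension, they achieve an *additive* error of $\epsilon\sum d_{ij}^2$, where $d_{ij}$ are the input distances. That error can greatly exceed the optimum when the data fit well. For other losses, a 2-approximation is known for the maximum error on the line [7], and an approximation scheme is known for the number of incorrect distances in fixed dimension [8].

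This paper has three **contributions**:

1. a deterministic scheme with *relative* error for exact distances on the line and the circle, whose polynomial exponent is independent of $\epsilon$;
2. its extension to distance ranges, with an additive term in the widths, and to partial orders on the line;
3. conditional lower bounds excluding such a scheme in each fixed dimension $k\ge4$ when $p\ge2$.

Several tools are borrowed. Reducing positions to signs around a pivot comes from [5], [7]. Guessing a few signs and then refining is used for dense minimization problems in [9], [10]. We also use Baker's shifting argument [11] and enumeration over a small eigenspace [12], [13]. The lower bound exploits the logarithmic cost of a domain wall in the inverse-square Ising chain [14].

The main new point is structural. Rank the objects by how far a reflection through the pivot moves them. Then $O(\log n)$ guessed signs yield an embedding close to an optimal one, and the remaining interactions decay with the *ratio of the ranks*.

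### A. Notation

We write $[n]=\{1,\dots,n\}$. The space $\mathbb X$ is either $\mathbb R$ or a circle $\mathbb R/\Gamma\mathbb Z$, and $|z|$ is the distance from $z$ to $0$ in $\mathbb X$. The integer $p\ge1$ is fixed. The relation $a\lesssim b$ means $a\le Cb$ for a computable constant $C$ depending only on $p$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

## II. Problem Formulation

**Definition 1** (Instance). An instance consists of $\mathbb X$, a strict partial order $\prec$ on $[n]$, and rationals $d_{ij}\ge0$ and $w_{ij}$ for every unordered pair. On the circle, $\Gamma$ is rational, $d_{ij}\le\Gamma/2$, and $\prec$ is empty. For $\boldsymbol\theta\in\mathbb X^n$, let

$$
D_{ij}(\boldsymbol\theta)=\begin{cases}\theta_j-\theta_i,&i\prec j,\\ \theta_i-\theta_j,&j\prec i,\\ |\theta_i-\theta_j|,&\text{otherwise,}\end{cases}
$$

$$
F(\boldsymbol\theta)=\sum_{i<j}\max\{|D_{ij}(\boldsymbol\theta)-d_{ij}|-w_{ij},\,0\}^p. \tag{1}
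$$

Set $\mathrm{OPT}=\min F$, $\ \Omega=\sum_{i<j}\max\{w_{ij},0\}^p$, and $S=\mathrm{OPT}+\Omega$.

Given ranges $0\le\ell_{ij}\le u_{ij}$, let $d_{ij}$ be their midpoints. Three objectives are covered.

- **Objective 1 (exact distances):** $w_{ij}=0$.
- **Objective 2 (distance to the range):** $w_{ij}=(u_{ij}-\ell_{ij})/2$.
- **Objective 3 (worst error over the range):** $w_{ij}=-(u_{ij}-\ell_{ij})/2$.

For Objectives 1 and 3 we have $\Omega=0$.

**Remark 1** (Relation to MoDE). Take Objective 2 on the line with $p=2$. Then $F/2$ is the objective in [1, Eq. (6)] on the complete graph, minimized over the orientations of the incomparable pairs. If $\prec$ is empty, $\mathrm{OPT}/2$ is the best value that MoDE can reach with any scores. As in [1], the order enters through the loss and is not a hard constraint. On the circle, (1) measures the angular errors of a norm-preserving planar embedding, including wrap-around.

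**Remark 2** (The widths must appear). Objective 2 on the line admits no purely multiplicative approximation unless P = NP. This follows from Saxe's reduction [15]. Give the edges of a cycle exact lengths $b_1,\dots,b_n$, and give all other pairs the range $[0,\sum b_i]$. Then $\mathrm{OPT}=0$ exactly when the $b_i$ can be split into two parts of equal sum. The same example excludes arbitrary sparse data graphs.

## III. Algorithm

The algorithm lists reference embeddings and improves each by solving small independent subproblems. The integer constants $C_0,C_1,C_2$ come from Lemmas 3–5 and depend only on $p$.

*a) References.* Choose a pivot $o$ and put $\rho_i=d_{oi}$, with $d_{ii}=0$. The *height* of $i$ is $h_i=\rho_i$ on the line and $h_i=\min\{\rho_i,\Gamma/2-\rho_i\}$ on the circle. Renumber the objects so that $h_1\ge\dots\ge h_n$. Define

$$
\lambda_{ij}=\begin{cases}h_i,&i,j\text{ comparable},\\ \min\{h_i,h_j\},&\text{otherwise (including }j=i),\end{cases}
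\qquad W_i=\sum_{j=1}^n\lambda_{ij}^p.
$$

Suppose that $\theta_i=\pm\rho_i$ and $\theta_j=\pm\rho_j$. Negating $\theta_i$ displaces it by $2h_i$. It changes $|\theta_i-\theta_j|$ by exactly $2\min\{h_i,h_j\}$, and $D_{ij}$ by $2\lambda_{ij}$. To check this on the circle, note that for $\rho_i\le\rho_j$ the two possible distances are $\rho_j-\rho_i$ and $\min\{\rho_i+\rho_j,\Gamma-\rho_i-\rho_j\}$. The first $j$ terms of $W_i$ give

$$
W_i\ge j\,h_j^p\qquad\text{for all } j\ge i. \tag{2}
$$

Let $\nu=\lfloor\log_2(n+1)\rfloor$. Choose $t\in\{0,\dots,2^\nu-1\}$, and define the *anchors* $j_b=2^b+(t\bmod 2^b)$ for $0\le b<\nu$. Guess a position $v_{j_b}\in\{\pm\rho_{j_b}\}$ for each anchor.

Let $\mathcal N_i$ be the set of $j$ comparable with $i$ that have $h_j\le h_i/2$. Such a $j$ *opposes* a position $z$ if $j\prec i$ and $z<0$, or if $i\prec j$ and $z>0$. Let $y_i\in\{\pm\rho_i\}$ minimize

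$$
A_i(z)=h_i^p\,\#\{j\in\mathcal N_i: j\text{ opposes }z\}+\sum_{b<\nu}2^b\big||z-v_{j_b}|-d_{ij_b}\big|^p. \tag{3}
$$

All choices of $o$, $t$ and the anchor signs give $O(n^3)$ *references* $\mathbf y$.

*b) Moves.* A *move* $a=(f,s)\in\{0,1\}\times\mathbb R$ places object $i$ at $(-1)^fy_i+s$. Its *size* is

$$
m_i(a)=n|s|^p+fW_i.
$$

We identify a vector of moves $\mathbf a$ with the embedding it produces, and write $0$ for the move $(0,0)$. Let $c_{ij}(a,b)$ be the term of the pair $i,j$ in (1) under moves $a,b$. Their *interaction* is

$$
Q_{ij}(a,b)=c_{ij}(a,b)-c_{ij}(a,0)-c_{ij}(0,b)+c_{ij}(0,0).
$$

Thus $F-\sum_{i<j}Q_{ij}$ is a constant plus a sum of functions of single moves.

Let $\delta<1$ be a power of $1/2$, comparable to a sufficiently small constant times $\epsilon$. Guess a scale $\kappa$ that is a power of two, and put

$$
\gamma=\delta^p,\qquad \Lambda=\delta/\gamma,\qquad L=1/\gamma,\qquad T=n^2\kappa^p.
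$$

The algorithm uses only moves with $s\in\gamma\kappa\mathbb Z$ and $|s|\le C_0n\kappa$. A move is *long* if $|s|>\kappa/\gamma^2$. Its *label* $\bar a$ is $(f,0)$ if it is long, and $a$ otherwise. There are at most $q=6\gamma^{-3}$ labels.

*c) Bands.* For an offset $\tau\in\{0,\dots,L-1\}$, group the objects into *bands* according to the value of $\lfloor(\lfloor\log_2 i\rfloor+\tau)/L\rfloor$. Write $i\sim j$ for objects in the same band, and set

$$
\pi_i=\sum_{j>i,\ j\not\sim i}\frac{\sqrt i}{j^{3/2}}+\sum_{j<i,\ j\not\sim i}\frac1{\sqrt{ij}}.
$$

For labels $a,b$, let $\tilde Q_{ij}(a,b)$ be $Q_{ij}(a,b)$ clipped to absolute value at most $C_1\Lambda\sqrt{m_i(a)m_j(b)/(ij)}$. Define

$$
G(\mathbf a)=F(\mathbf a)-\sum_{i<j}Q_{ij}(a_i,a_j)+\sum_{i<j,\ i\sim j}\tilde Q_{ij}(\bar a_i,\bar a_j),
$$

$$
G^+(\mathbf a)=G(\mathbf a)+C_2\sum_i(\delta+\Lambda\pi_i)\,m_i(a_i).
$$

We optimize over independent random moves, with marginals $\mu=(\mu_i)$. Call $\mu$ *admissible* if the expected number of long moves in each band is at most $C_0\gamma^2n$. These constraints are linear.

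Up to a constant, $\mathbb E_\mu G^+$ is a sum of one function per band, each of the form

$$
\Phi(\mu)=(\text{linear function of }\mu)+\boldsymbol\xi^\top\mathsf K\boldsymbol\xi,
\qquad \xi_{i,a}=\sqrt{m_i(a)}\,\Pr\nolimits_\mu[\bar a_i=a]. \tag{4}
$$

The symmetric matrix $\mathsf K$ is indexed by object–label pairs of the band. Its entries are $\tilde Q_{ij}(a,b)/(2\sqrt{m_i(a)m_j(b)})$, taken to be zero if $i=j$ or either size vanishes. Put $H=C_1\Lambda qL$.

**Algorithm 1** Embedding with free orientations

**Input:** an instance and $\epsilon$

1. Record every reference $\mathbf y$ as a candidate.
2. For each $\mathbf y$, $\kappa$ and $\tau$, run Algorithm 2 on every band.
3. For each resulting $\mu$, fix the moves one at a time without increasing $\mathbb E F$. Record the resulting embedding.

**Output:** the candidate with the least $F$

**Algorithm 2** Band solver

**Input:** the function $\Phi$ in (4)

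1. Let $-\mathsf N$ be the part of the spectral decomposition of $\mathsf K$ with eigenvalues below $-\delta/2$.
2. For each $R$ with $R^2\in\{T/n,\,4T/n,\,16T/n,\dots\}$ and $R^2\le4C_0T$, form a grid that covers the radius-$R$ ball of $\mathrm{Range}(\mathsf N)$ to within $R\sqrt{\delta/H}$.
3. For each grid point $\mathbf z$, minimize over admissible $\mu$ the function
$$\Phi_{\mathbf z}(\mu)=\Phi(\mu)+\delta\|\boldsymbol\xi\|^2+(\boldsymbol\xi-\mathbf z)^\top\mathsf N(\boldsymbol\xi-\mathbf z).$$

**Output:** the minimizer with the least $\Phi$

**Theorem 1** (Approximation scheme). *Fix an integer $p\ge1$. For every instance of Definition 1 and every $\epsilon\in(0,1/2)$, Algorithm 1 deterministically returns $\hat{\boldsymbol\theta}$ with*

$$
F(\hat{\boldsymbol\theta})\le(1+\epsilon)\,\mathrm{OPT}+\epsilon\,\Omega.
$$

*Its running time is $2^{O(\epsilon^{-10p}\log(1/\epsilon))}$ times a polynomial in the input length whose degree is independent of $\epsilon$. In particular, Objectives 1 and 3 are approximated within a factor $1+\epsilon$.*

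The proof is in the appendix.

**Remark 3** (Computation). Only polynomially many scales $\kappa$ are needed, as the proof shows. Step 3 of Algorithm 2 is a convex quadratic program, which is solvable in polynomial time [16]. We write square roots and eigenvectors as exact. Polynomially many bits suffice, because the convexity in Lemma 6 has margin $\delta/2$ and the analysis tolerates an additive error of $\delta T$.

## IV. Higher Dimensions

The authors of [1] propose higher target dimensions as future work. For $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^k$ and rational $d_{ij}\ge0$, consider

$$
\text{minimize}\quad\sum_{i<j}\big|\|\mathbf x_i-\mathbf x_j\|-d_{ij}\big|^p. \tag{5}
$$

The Gap Exponential Time Hypothesis (Gap-ETH) [17], [18] asserts the following for some $c>0$. No randomized algorithm with running time $O(2^{cm})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $cm$ clauses.

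**Theorem 2** (No extension to dimension four or more). *Fix $k\ge4$.*

*(a) For each integer $p\ge3$, there is $\epsilon_0>0$ such that approximating (5) within $1+\epsilon_0$ is NP-hard.*

*(b) For $p=2$, assuming Gap-ETH, no algorithm approximates (5) within $1+\epsilon$ in time $f(\epsilon)\cdot(\text{input length})^{o(1/\epsilon)}$, for any function $f$.*

The hard instances have entries of logarithmic length. On such inputs, the additive scheme of [6] has an exponent independent of $\epsilon$. Under Gap-ETH, part (b) therefore separates relative from additive approximation.

## V. Conclusion

When all pairs are given, the orientations that MoDE takes from scores can be chosen near-optimally in polynomial time. The error is relative for exact distances, and includes a small multiple of the width term for ranges. The dependence on $\epsilon$ is far from practical, and we report no experiments. We do not settle dimensions two and three. For $p=2$, Theorem 2 also leaves room for a PTAS whose exponent grows with $1/\epsilon$.

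## VI. Appendix: Analysis

### A. The approximation scheme

**Lemma 3** (A good reference). *For some reference $\mathbf y$, there are moves $\mathbf a^*$ producing an optimal embedding such that*

$$
\sum_i m_i(a_i^*)\le C_0S,\qquad F(\mathbf y)\le C_0S.
$$

*Proof.* Let $\boldsymbol\theta^*$ be optimal, and put $e_{ij}(\boldsymbol\theta)=|D_{ij}(\boldsymbol\theta)-d_{ij}|$, with $e_{ii}=0$. Then $\sum_{i<j}e_{ij}(\boldsymbol\theta^*)^p\lesssim S$. Since $d_{ij}\ge0$, we also have $\big||\theta_i-\theta_j|-d_{ij}\big|\le e_{ij}(\boldsymbol\theta)$.

Choose $o$ with $\sum_ie_{oi}(\boldsymbol\theta^*)^p\lesssim S/n$, and translate so that $\theta_o^*=0$. Write $\theta_i^*=v_i+s_i^*$, where $v_i\in\{\pm\rho_i\}$ and $|s_i^*|\le e_{oi}(\boldsymbol\theta^*)$. Each $D_{ij}$ is 1-Lipschitz in each position, so

$$
n\sum_i|s_i^*|^p\lesssim S,\qquad \sum_{i<j}e_{ij}(\mathbf v)^p\lesssim S. \tag{6}
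$$

Give the anchors their positions in $\mathbf v$. If $j\in\mathcal N_i$ opposes $v_i$, then $D_{ij}(\mathbf v)\le-h_i/2$, and hence $e_{ij}(\mathbf v)\ge h_i/2$. For uniform $t$, the anchor $j_b$ is uniform on the $2^b$ indices in $[2^b,2^{b+1})$. By (6), $\mathbb E_t\sum_iA_i(v_i)\lesssim S$. Fix a $t$ attaining this bound.

The height of $j_b$ is at least every height with index in $[2^{b+1},2^{b+2})$. These intervals cover $\{2,\dots,n\}$, and $j_0=1$. Therefore

$$
\sum_j\min\{h_i,h_j\}^p\le3\sum_b2^b\min\{h_i,h_{j_b}\}^p.
$$

Also, $\lambda_{ij}\le2\min\{h_i,h_j\}$ for $j\notin\mathcal N_i$. It follows that

$$
W_i\lesssim|\mathcal N_i|h_i^p+\sum_b2^b\min\{h_i,h_{j_b}\}^p\lesssim A_i(\rho_i)+A_i(-\rho_i).
$$

The last step is trivial if $h_i=0$. Otherwise, each member of $\mathcal N_i$ opposes one of the two positions, and their distances to $v_{j_b}$ differ by $2\min\{h_i,h_{j_b}\}$.

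Set $f_i^*=1$ if $y_i\ne v_i$, and $f_i^*=0$ otherwise. In the first case $A_i(-v_i)\le A_i(v_i)$, so $W_i\lesssim A_i(v_i)$. Thus $\sum_if_i^*W_i\lesssim S$, which with (6) bounds the sizes. Finally,

$$
|D_{ij}(\mathbf y)-D_{ij}(\boldsymbol\theta^*)|\le|s_i^*|+|s_j^*|+2f_i^*\lambda_{ij}+2f_j^*\lambda_{ji}.
$$

Summing $p$-th powers gives $F(\mathbf y)\lesssim S$. □

For moves $a=(f,s)$ of $i$ and $b=(f',s')$ of $j$, define

$$
M_{ij}=c_{ij}(0,0)+|s|^p+|s'|^p+f\lambda_{ij}^p+f'\lambda_{ji}^p.
$$

For any vector of moves,

$$
\sum_{i<j}M_{ij}\le F(\mathbf y)+\sum_im_i(a_i). \tag{7}
$$

A *reduction* of $(f,s)$ is a move $(\tilde f,\tilde s)$ with $\tilde f\le f$ and $|\tilde s|\le|s|$. Applying the reflections before the shifts shows that $c_{ij}\lesssim M_{ij}$ at all reductions of $a$ and $b$.

If $0\le\alpha,\alpha'\le Z$ and $|\alpha-\alpha'|\le g$, then

$$
|\alpha^p-\alpha'^p|\le pgZ^{p-1}\le p(\delta Z^p+\Lambda g^p).
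$$

The second inequality follows by distinguishing $g\le\delta Z$ from $g>\delta Z$. The quantity raised to the power $p$ in (1) is 1-Lipschitz in $D_{ij}$. Hence, if two pairs of reductions give values of $D_{ij}$ within $g$ of each other, then

$$
\text{their costs differ by}\ \lesssim\delta M_{ij}+\Lambda g^p. \tag{8}
$$

**Lemma 4** (Interactions). *Let $i<j$, $m=m_i(a)$ and $m'=m_j(b)$. Then*

$$
|Q_{ij}(a,b)|\le C_1\Big(\delta M_{ij}+\Lambda\sqrt{\tfrac{mm'}{ij}}\Big), \tag{9}
$$

$$
|Q_{ij}(a,b)|\lesssim\delta M_{ij}+\Lambda\Big(\frac{m\sqrt i}{j^{3/2}}+\frac{m'}{\sqrt{ij}}\Big), \tag{10}
$$

$$
|Q_{ij}(a,b)-Q_{ij}(\bar a,\bar b)|\lesssim\delta M_{ij}+\Lambda(E_{ij}+E_{ji}), \tag{11}
$$

*where $E_{ij}=\mathbf 1[a\text{ long}]\min\{|s|^p,m'/j\}$ and $E_{ji}=\mathbf 1[b\text{ long}]\min\{|s'|^p,m/i\}$.*

*Proof.* Take reductions $a_1,a_2$ of $a$ whose positions are $g$ apart, and reductions $b_1,b_2$ of $b$ whose positions are $g'$ apart. Group the four terms below in either way and apply (8):

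$$
|c_{ij}(a_1,b_1)-c_{ij}(a_1,b_2)-c_{ij}(a_2,b_1)+c_{ij}(a_2,b_2)|\lesssim\delta M_{ij}+\Lambda\min\{g,g'\}^p. \tag{12}
$$

Move $a$ displaces $i$ by at most $|s|+2fh_i$. By (2), the $p$-th power of this quantity is $\lesssim m/i$. The corresponding bound for $b$ is $m'/j$. A minimum is at most the geometric mean, so (12) gives (9).

For (11), apply (12) to $Q_{ij}(a,b)-Q_{ij}(\bar a,b)$ and to $Q_{ij}(\bar a,b)-Q_{ij}(\bar a,\bar b)$.

For (10), let $b^\circ=(f',0)$. The difference $Q_{ij}(a,b)-Q_{ij}(a,b^\circ)$ has the form (12), with $g'^p\le|s'|^p\le m'/\sqrt{ij}$. For $Q_{ij}(a,b^\circ)$ itself, $g'=2f'h_j$, so $g'^p\lesssim m'/j$. There are two cases for $a$:

- If $f=1$, then (2) also gives $g'^p\lesssim W_i/j\le m/j$.
- If $f=0$, then $g^p\le|s|^p\le m/j$.

In both cases $\min\{g,g'\}^p\lesssim\sqrt{mm'}/j$. This is the geometric mean of the two terms in parentheses in (10). □

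**Lemma 5** (Accuracy of the surrogate). *For every admissible $\mu$,*

$$
|\mathbb E_\mu F-\mathbb E_\mu G|\le C_2\Big(\delta F(\mathbf y)+\sum_i(\delta+\Lambda\pi_i)\,\mathbb E_\mu m_i\Big). \tag{13}
$$

*Moreover, for a uniform offset $\tau$, we have $\mathbb E_\tau\pi_i\lesssim\gamma$ for every $i$.*

*Proof.* Apply (10) to pairs in different bands, and (11) to pairs in the same band. By (9), clipping adds at most $C_1\delta M_{ij}$ per pair. Summing with (7) gives

$$
|F-G|\lesssim\delta F(\mathbf y)+\sum_i(\delta+\Lambda\pi_i)m_i+\Lambda\sum_{i\ne j,\ i\sim j}E_{ij}.
$$

In the last sum, the terms with $j\le\gamma n$ total at most $\gamma n\sum_i|s_i|^p\le\gamma\sum_im_i$. For $j>\gamma n$, independence and admissibility give

$$
\sum_{i\sim j,\ i\ne j}\mathbb E E_{ij}\le C_0\gamma^2n\cdot\frac{\mathbb E m_j}{\gamma n}=C_0\gamma\,\mathbb E m_j.
$$

Since $\Lambda\gamma=\delta$, this proves (13).

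A pair $i,j$ is separated with probability at most $(1+|\log_2(j/i)|)/L$. Fix $i$, and group the indices $j$ by the integer $r\ge0$ for which $\max\{i/j,j/i\}\in[2^r,2^{r+1})$. The possible summands of $\pi_i$ in group $r$ total $O(2^{-r/2})$. Hence

$$
\mathbb E_\tau\pi_i\lesssim L^{-1}\sum_{r\ge0}(r+2)2^{-r/2}\lesssim\gamma. \qquad\square
$$

**Lemma 6** (Band solver). *Let $\mathbf a$ be a deterministic admissible choice of moves on a band $I$, with $\sum_{i\in I}m_i(a_i)\le C_0T$. Algorithm 2 returns an admissible $\hat\mu$ with*

$$
\Phi(\hat\mu)\le\Phi(\mathbf a)+5\delta\sum_{i\in I}m_i(a_i)+\delta T/n.
$$

*It solves at most $2^{O(\delta^{-10p}\log(1/\delta))}\log(2n)$ convex quadratic programs.*

*Proof.* A band contains at most $L$ dyadic blocks of indices, so $\sum_{i\in I}1/i\le L$. An entry of $\mathsf K$ for objects $i,j$ has magnitude at most $C_1\Lambda/\sqrt{ij}$. Thus $\|\mathsf K\|_F\le H=O(\delta^{1-5p})$.

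It follows that $0\preceq\mathsf N\preceq H\mathsf I$ and $\operatorname{rank}\mathsf N\le4H^2/\delta^2=O(\delta^{-10p})$. This gives the stated number of grid points. Also, $\mathsf K+\mathsf N+\delta\mathsf I\succeq(\delta/2)\mathsf I$. Each $\Phi_{\mathbf z}$ is therefore convex, and by definition it is at least $\Phi$.

Let $\boldsymbol\xi^*$ correspond to $\mathbf a$. Then $\|\boldsymbol\xi^*\|^2=\sum_Im_i(\bar a_i)\le\sum_Im_i(a_i)$. Some listed radius satisfies $\|\boldsymbol\xi^*\|^2\le R^2\le4\|\boldsymbol\xi^*\|^2+T/n$. Let $\mathbf z$ be its grid point nearest to the projection of $\boldsymbol\xi^*$ onto $\mathrm{Range}(\mathsf N)$. Then

$$
\Phi(\hat\mu)\le\min_\mu\Phi_{\mathbf z}(\mu)\le\Phi(\mathbf a)+\delta\|\boldsymbol\xi^*\|^2+\delta R^2. \qquad\square
$$

**Proof of Theorem 1.** Scale the input to integers, and take $\mathbf y,\mathbf a^*$ from Lemma 3. The value $F(\mathbf y)$ is an integer. If it is zero, an optimal candidate has been recorded. Otherwise,

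$$
1/C_0\le S\le F(\theta_1=\dots=\theta_n)+\Omega.
$$

One of polynomially many scales $\kappa$ therefore gives $S\le T\le2^pS$. Fix it.

Round each $s_i^*$ toward zero to a multiple of $\gamma\kappa$, obtaining moves $\mathbf a$. Sizes do not increase, so $\sum_im_i(a_i)\le C_0T$. In particular, $|s_i|\le C_0n\kappa$. A long move has size at least $n\kappa^p/\gamma^2$, so at most $C_0\gamma^2n$ moves are long. Thus $\mathbf a$ is admissible. By (7) and (8),

$$
F(\mathbf a)\le\mathrm{OPT}+O(\delta T+\Lambda\gamma^pT)=\mathrm{OPT}+O(\delta T).
$$

By Lemma 5, some offset satisfies $\Lambda\sum_i\pi_im_i(a_i)\lesssim\delta T$. For this offset, (13) gives $G^+(\mathbf a)\le F(\mathbf a)+O(\delta T)$.

Let $\hat\mu$ combine the outputs of the at most $n$ bands. Using (13) and then Lemma 6,

$$
\mathbb E_{\hat\mu}F\le\mathbb E_{\hat\mu}G^++O(\delta T)\le G^+(\mathbf a)+O(\delta T)\le\mathrm{OPT}+O(\delta S).
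$$

Since $F$ is a sum over pairs, its conditional expectations can be computed in polynomial time. Step 3 therefore finds an embedding of no greater cost. A sufficiently small $\delta=\Theta(\epsilon)$ makes the error at most $\epsilon S$.

There are $O(n^3)$ references, polynomially many scales, and $L$ offsets. Each convex program has $O(n^2/\gamma)$ variables. Lemma 6 now gives the running time. □

### B. The lower bound

For a graph $\mathcal G$, let $\mathrm{unc}(\mathcal G)$ be the least number of monochromatic edges in a two-coloring. We use the following known fact. There are constants $\Delta$ and $c>0$ for which it is NP-hard to distinguish

$$
\mathrm{unc}(\mathcal G)\le K\quad\text{from}\quad\mathrm{unc}(\mathcal G)\ge K+cN, \tag{14}
$$

given $K$ and an $N$-vertex graph with degrees between $1$ and $\Delta$ [19], [20]. We may assume that the graph is simple, since replacing each edge by a path of length three preserves $\mathrm{unc}$. The reductions from 3SAT in [19] have linear size. Under Gap-ETH, problem (14) therefore needs time $2^{\Omega(N)}$.

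In this subsection, $p\ge2$ and constants may also depend on $k$ and $\Delta$.

Place each vertex $v$ at a point $\mathbf P_v\in[0,1]^3$, and let $B\ge2$ be a power of two. For every ordered adjacent pair $(v,v')$, create an *arm* of $B$ *sites*

$$
\mathbf X_{v,v',s}=\frac{\mathbf P_v+\mathbf P_{v'}}2+\frac{s-1/2}{2B}(\mathbf P_v-\mathbf P_{v'}),\qquad s\in[B].
$$

These sites are *owned* by $v$. Consecutive sites are less than $1/B$ apart. Two sites at distance $r$ have *weight* $\omega=(Br)^{-p}$.

The sites $(v,v',s)$ and $(v',v,t)$ form a *facing pair*, whose weight is at least $(s+t)^{-p}$. Put $J=\sum_{s,t\in[B]}(s+t)^{-p}$. Then $J=\Theta(\log B)$ for $p=2$, and $J=\Theta(1)$ for $p\ge3$. Let $\Xi$ be the total weight of pairs with different owners.

**Lemma 7** (Layout). *One can choose the $\mathbf P_v$ so that distinct sites are at least $(NB)^{-O(1)}$ apart and:*

*(a) $\Xi=O(N)$, if $p\ge3$ and $B\ge N^{3p+1}$;*

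*(b) $\Xi=O(N^2+N\log B)$, if $p=2$.*

*This takes time polynomial in $NB$, and is deterministic in case (a).*

*Proof.* The difference of two distinct sites is $\sum_v\alpha_v\mathbf P_v$, with $\sum_v\alpha_v=0$ and at most four nonzero coefficients. Some coefficient has magnitude at least $1/(4B)$. If the sites have different owners and are not facing, then one owner is not an endpoint of the other site's edge. Its coefficient has magnitude greater than $1/2$. The facing pairs of an edge $vv'$ have total weight $O(J\|\mathbf P_v-\mathbf P_{v'}\|^{-p})$.

(a) Take a proper coloring $\chi:[N]\to\{0,\dots,\Delta\}$. Set

$$
t_v=\frac{2N\chi(v)+v}{2N(\Delta+1)},\qquad \mathbf P_v=(t_v,t_v^2,t_v^3).
$$

All edge lengths are bounded below by a positive constant. The Lagrange polynomials on at most four of the $t_v$ have coefficients $O(N^3)$. Applying them to the moments $\sum_v\alpha_vt_v^j$, $0\le j\le3$, gives

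$$
\max_v|\alpha_v|\le O(N^3)\Big\|\sum_v\alpha_v\mathbf P_v\Big\|.
$$

This proves the separation. It also gives $\Xi=O\big(N+N^2B^2(N^3/B)^p\big)=O(N)$.

(b) Choose the $\mathbf P_v$ independently and uniformly. A difference with a coefficient of magnitude $\alpha$ has density at most $\alpha^{-3}$. The function $\|\mathbf x\|^{-2}$ is locally integrable in $\mathbb R^3$. Each edge therefore contributes $O(J)$ to $\mathbb E\,\Xi$ through its facing pairs. Each of the $O(N^2B^2)$ other pairs with different owners contributes $O(B^{-2})$.

The probability that some two sites are within distance $r$ is $O(N^2B^5r^3)$. By Markov's inequality, both required bounds hold with probability at least $1/2$. They can be checked, and they survive rounding the $\mathbf P_v$ to $O(\log(NB))$ bits. □

**Lemma 8** (Splitting a vertex). *Let $U$ be a nonempty set containing at most half of the sites owned by $v$. The total weight between $U$ and the other sites of $v$ is $\gtrsim1$. For $p=2$, it is $\gtrsim1+\log\min\{|U|,B\}$.*

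*Proof.* Let $b\le\min\{|U|,B\}$ be a power of two. Split each arm into consecutive blocks of $b$ sites. Call two blocks adjacent if they are consecutive on an arm, or if each is the block nearest to $\mathbf P_v$ on its arm. The resulting graph is connected. Sites in equal or adjacent blocks are at distance at most $2b/B$.

Call a block heavy if at least half its sites belong to $U$, and light otherwise.

- If both kinds occur, two adjacent blocks of different kinds give at least $b^2/4$ separated pairs.
- If all blocks are light, there are at least $|U|b/2\ge b^2/2$ separated pairs within blocks.
- If all blocks are heavy, the same count applies to the complement of $U$.

Thus at least $b^2/4$ separated pairs have $Br\le2b$. Taking $b=1$ proves the first claim.

For $p=2$, we have $(Br)^{-2}\gtrsim\sum_{b\ge Br/2}b^{-2}$, where $b$ ranges over powers of two. Sum this over the separated pairs. Each $b\le\min\{|U|,B\}$ contributes at least a constant. □

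**Proof of Theorem 2.**

*Step 1: signs.* Regard the sites as points of the hyperplane $x_k=0$ in $\mathbb R^k$. Choose $h=(NB)^{-O(1)}$ to be at most half their minimum distance. A *sign configuration* puts one object at height $+h$ or $-h$ over each site.

If two sites are $r$ apart, their objects are at distance $r$ when the signs agree. Otherwise they are at distance $r+g$, where

$$
g=\sqrt{r^2+4h^2}-r\in[h^2/r,\ 2h^2/r].
$$

With $Z=(h^2B)^p$, we have $Z\omega\le g^p\le2^pZ\omega$.

For pairs with the same owner, prescribe distance $r$. For other pairs, prescribe a distance in $[r+g/2,r+g]$. Over this interval, the cost of agreement minus the cost of disagreement increases from $0$ to $g^p$. Make this difference $\beta Z(s+t)^{-p}$ for facing pairs and zero for the rest, where $\beta\in(0,1)$ is a small constant.

In units of $Z$, the cost of a sign configuration is then the sum of three terms:

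- a constant $\Xi_0\le2^p\Xi$;
- at least $\omega$ for each disagreeing pair with a common owner;
- $\beta(s+t)^{-p}$ for each agreeing facing pair.

*Step 2: each vertex takes one sign.* Let $U$ be the set of sites of $v$ with the minority sign, and suppose it is nonempty. Flip these signs. The second term decreases by at least the weight in Lemma 8. The third increases by at most $\beta\sum_{(v,v',s)\in U}s^{1-p}$. This is $O(\beta)$ for $p\ge3$, and $O(\beta(1+\log\min\{|U|,B\}))$ for $p=2$.

For small $\beta$, the flip does not increase the cost. The best sign configuration therefore costs exactly

$$
Z\big(\Xi_0+\beta J\,\mathrm{unc}(\mathcal G)\big). \tag{15}
$$

*Step 3: forcing a sign configuration.* Fix $k$ affinely independent landmarks in the hyperplane, and add $Y$ copies of each. For every pair involving a copy, prescribe its distance in a sign configuration. This distance does not depend on the signs. The optimum is thus at most (15), which is $O(N^2B^2)$.

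Take an optimal embedding and choose one random copy of each landmark. The expected cost among the chosen copies, and between them and the site objects, is $O(N^2B^2/Y)$. For some choice, all these distances are therefore correct to within $\zeta=O((N^2B^2/Y)^{1/p})$.

The landmarks form a fixed nondegenerate simplex. For small $\zeta$, an isometry thus brings the chosen copies within $O(\zeta)$ of the landmarks. Differences of squared distances to the landmarks then determine each site object's projection onto the hyperplane to within $O(\zeta)$. One such distance determines its squared height to within $O(\zeta)$.

Each site object is therefore within $O(\sqrt\zeta)$ of one of its two intended positions. The optimum is at least (15) minus $O(N^2B^2\sqrt\zeta)$. A suitable $Y=(NB)^{O(1)}$ makes this error at most $Z$. Rounding all prescribed distances to $O(\log(NB))$ bits changes the optimum by at most another $Z$. The instance has length $(NB)^{O(1)}$.

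*Step 4: the gap.* For large $N$, the two cases in (14) differ in optimum by $\gtrsim ZJN$. The optimum itself is $O(Z(\Xi+JN))$.

For $p\ge3$, let $B$ be the least power of two that is at least $N^{3p+1}$. The reduction is deterministic and polynomial. By Lemma 7(a), the relative gap is a positive constant. This proves (a).

For $p=2$, fix $\epsilon\in(0,1)$ and take $B=2^{\lceil\epsilon N\rceil}$. Then $J=\Theta(\epsilon N)$ and $\Xi=O(N^2)$. The relative gap is at least $c'\epsilon$, with $c'>0$ independent of $\epsilon$. The instance has length $2^{O(\epsilon N)}$ for large $N$.

An algorithm as in (b), run with accuracy $c'\epsilon/2$, would solve (14) in time $O(2^{\eta N})$, where $\eta\to0$ as $\epsilon\to0$. This contradicts Gap-ETH. □
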